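# A Short Proof of the Unified Surrogate for the Schatten-$p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Whenever $1/p=1/p_1+1/p_2$, the Schatten-$p$ penalty of a matrix equals the least total Schatten-$p_1$ and Schatten-$p_2$ penalty of two factors. This theorem of Xu, Lin, and Zha justifies factorized methods for low rank recovery. Its standard proof has three stages: Horn's inequalities for partial products of singular values, a majorization theorem, and scalar convexity inequalities. We give a self-contained proof, for all positive exponents, that uses none of them. We raise the small singular values of each factor to a threshold, take one determinant, and integrate over the threshold. The same argument handles any number of factors and identifies all optimal pairs of factors.

## Introduction

Many low rank models, matrix completion among them, take the form

$$\min_{X\in\mathbb R^{m\times n}}\ f(X)+\frac{\lambda}{p}\|X\|_{S_p}^p, \tag{1}$$

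with a loss $f$ and a weight $\lambda>0$. A small $p$ makes the penalty behave like a multiple of the rank, but evaluating it calls for the singular value decomposition (SVD) of a large matrix. One would therefore rather solve

$$\min_{U\in\mathbb R^{m\times d},\,V\in\mathbb R^{n\times d}}\ f(UV^T)+\frac{\lambda}{p_1}\|U\|_{S_{p_1}}^{p_1}+\frac{\lambda}{p_2}\|V\|_{S_{p_2}}^{p_2}. \tag{2}$$

To pass from (1) to (2), one needs the penalty in (2), minimized over the factorizations of a fixed $X$, to equal the penalty in (1).

Srebro, Rennie, and Jaakkola (2004) used this identity for the nuclear norm, and Shang, Liu, and Cheng (2016a) treated $p=1/2$ and $p=2/3$. Xu, Lin, and Zha (2017) proved it for all positive exponents with $1/p=1/p_1+1/p_2$. Their argument is brief because it quotes a singular value inequality that rests on Horn's theorem (Horn 1950) and on majorization. Shang, Liu, and Cheng (2016b) independently treated $0<p\le1$, using Hölder's and Jensen's inequalities and a case distinction on the exponents. Recent accounts of the underlying inequality still go through majorization (Kamber and Parhi 2026; Li and Zhou 2026). A short direct argument is known for conjugate exponents, which correspond to $p=1$ (Baumgartner 2011). Giampouras et al. (2020) give a short derivation of a different, column-wise surrogate.

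This paper makes the following contributions.

(a) We prove the theorem of Xu, Lin, and Zha at full strength (see Theorem 1). Beyond the SVD and basic linear algebra, the proof needs only $\det(ST)=\det S\det T$ and $\int_0^a\log(a/s)\,ds=a$. It makes no case distinction on exponents or dimensions.

(b) We obtain the multi-factor version by the same argument (see Corollary 1).

(c) We read off from the proof exactly which pairs of factors are optimal (see Proposition 2).

## Notations and Background

For a real matrix $A$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be its singular values, with $\sigma_j(A)=0$ for every $j>\operatorname{rank}A$. For $q>0$, put

$$\|A\|_{S_q}^q=\sum_j\sigma_j^q(A),\qquad L(A)=\sum_j\log^+\sigma_j(A), \tag{3}$$

where $\log^+t=\log\max\{t,1\}$. Nevanlinna (2000; 2003) calls $L(A)$ the *total logarithmic size* of $A$.

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and for the operator norm of a matrix. A matrix $C$ is a *contraction* if $\|C\|_2\le1$. We need one textbook fact, whose proof we include.

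**Lemma 1.** *If $C$ and $D$ are contractions of compatible sizes, then $\sigma_j(CAD^T)\le\sigma_j(A)$ for all $j$. In particular, $L(CAD^T)\le L(A)$.*

## Surrogate for Schatten-$p$ Norm by Thresholding

We first recall the results behind the existing proof. They are stated for comparison and are never used here.

**Proposition 1 (Classical Product Inequalities; Horn 1950; Horn and Johnson 1991, Section 3.3).** *For $U\in\mathbb R^{m\times d}$, $V\in\mathbb R^{n\times d}$, and $p>0$,*

$$\prod_{j\le k}\sigma_j(UV^T)\le\prod_{j\le k}\sigma_j(U)\sigma_j(V),\qquad k=1,\dots,d, \tag{4}$$

$$\sum_j\sigma_j^p(UV^T)\le\sum_j\sigma_j^p(U)\sigma_j^p(V). \tag{5}$$

One usually proves (4) with compound matrices or with interlacing for submatrices, and then deduces (5) from the majorization lemma of Weyl (1949). Xu, Lin, and Zha quote (5) and separate $U$ from $V$ by Hölder's and Jensen's inequalities. Their result is the following.

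**Theorem 1 (Two-Factor Surrogate; Xu, Lin, and Zha 2017).** *Let $p,p_1,p_2>0$ satisfy $1/p=1/p_1+1/p_2$. If $X\in\mathbb R^{m\times n}$ has rank $r\le d$, then*

$$\frac1p\|X\|_{S_p}^p=\min_{\substack{U\in\mathbb R^{m\times d},\ V\in\mathbb R^{n\times d}\\ UV^T=X}}\ \frac1{p_1}\|U\|_{S_{p_1}}^{p_1}+\frac1{p_2}\|V\|_{S_{p_2}}^{p_2}. \tag{6}$$

Our proof starts from the observation that all three terms in (6) are integrals of the same function $L$ against the same measure:

$$\frac1q\|A\|_{S_q}^q=\int_0^\infty L\big(s^{-1/q}A\big)\,ds,\qquad q>0. \tag{7}$$

The hypothesis on the exponents says precisely that these scalings respect the factorization:

$$s^{-1/p}X=\big(s^{-1/p_1}U\big)\big(s^{-1/p_2}V\big)^T. \tag{8}$$

The lower bound in (6) thus reduces to a statement with no exponents in it.

**Lemma 2.** *For all $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$,*

$$L(UV^T)\le L(U)+L(V).$$

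For square factors whose singular values are all at least $1$, this holds with equality, because $L$ is then $\log|\det|$. The general case follows by raising the smaller singular values to $1$. Complete proofs of all our statements are in the Supplementary Material.

The ingredients have precedents. Lemma 2 is a known consequence of (4) and belongs to Nevanlinna's theory of the total logarithmic size. Since it carries the matrix content of the theorem, we prove it from scratch. The closest argument we know is that of Dodds et al. (2019, Section 4), who use auxiliary operators bounded below by $1$ and the Fuglede–Kadison determinant to extend (4) to measurable operators. Formula (7) is the classical representation of a convex function by hinge functions, written in the variable $\log\sigma$.

What we have not found in the literature is the direct passage from the determinant to (6) through the matched scalings (8). It makes both (4) and (5) unnecessary and removes the last stage of the standard proof altogether:

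| Stage | Standard proof | This proof |
|---|---|---|
| Matrix inequality | Partial products of every order, by compounds or interlacing | Lemma 1 and one full determinant |
| From logarithms to powers | Weyl's majorization lemma | $\int_0^a\log(a/s)\,ds=a$ |
| Separating $U$ from $V$ | Hölder and Jensen, or Young | Not needed |

Even the scalar Young inequality is a consequence of the argument, as the case $m=n=d=1$.

Nothing in (8) is special to two factors, so the multi-factor version follows in the same way.

**Corollary 1 (Multi-Factor Surrogate; Xu, Lin, and Zha 2017).** *Let $I\ge2$, and let $p,p_1,\dots,p_I>0$ satisfy $1/p=\sum_i1/p_i$. Let $X\in\mathbb R^{m\times n}$ have rank $r$. Put $d_0=m$ and $d_I=n$, and let $d_1,\dots,d_{I-1}\ge r$. Then*

$$\frac1p\|X\|_{S_p}^p=\min_{\substack{X_i\in\mathbb R^{d_{i-1}\times d_i}\\ X_1\cdots X_I=X}}\ \sum_{i=1}^I\frac1{p_i}\|X_i\|_{S_{p_i}}^{p_i}. \tag{9}$$

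The proof of Theorem 1 contains a single inequality, which also makes the case of equality easy to follow.

**Proposition 2 (Optimal Factors).** *A factorization $X=UV^T$ attains the minimum in (6) if and only if*

$$(U^TU)^{p_1/2}=(V^TV)^{p_2/2}. \tag{10}$$

For $p=1$, this is the known equality condition in the tracial Young inequality (see Farenick and Manjegani 2003). For $p_1=p_2=2$, it is the balancedness condition of linear networks (see Lindsey and Menon 2025). Proposition 2 plays no part in the proof of Theorem 1.

## Conclusions

Every Schatten penalty is an integral of the total logarithmic size over scalings, and that size is subadditive on products because the determinant is multiplicative. The relation $1/p=1/p_1+1/p_2$ matches the scalings of a matrix with those of its factors. Together with the SVD, these facts prove the unified surrogate for all positive exponents and any number of factors.

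# Supplementary Material

## Proofs

The first three subsections form the entire proof of Theorem 1.

### Proof of Lemma 1

We use the familiar formula $\sigma_j(A)=\min\{\|A-R\|_2:\operatorname{rank}R<j\}$. To check it, note that truncating the SVD after $j-1$ terms attains the value $\sigma_j(A)$. Conversely, if $\sigma_j(A)>0$ and $\operatorname{rank}R<j$, then $R$ annihilates a unit vector $x$ in the span of the first $j$ right singular vectors of $A$, so $\|A-R\|_2\ge\|Ax\|_2\ge\sigma_j(A)$.

For a minimizing $R$, the matrix $CRD^T$ has rank less than $j$. Hence $\sigma_j(CAD^T)\le\|C(A-R)D^T\|_2\le\sigma_j(A)$. ∎

### Proof of Lemma 2

Write $U^TU=Q\operatorname{diag}(\sigma_j^2(U))\,Q^T$ with $Q\in\mathbb R^{d\times d}$ orthogonal, and set

$$S=Q\operatorname{diag}\big(\max\{\sigma_j(U),1\}\big)\,Q^T,\qquad C=US^{-1}.$$

Then $U=CS$ and $\log\det S=L(U)$. The eigenvalues of $C^TC$ are $\min\{\sigma_j^2(U),1\}$, so $C$ is a contraction. Factor $V=DT$ in the same way.

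For every $x$ we have $\|STx\|_2\ge\|Tx\|_2\ge\|x\|_2$. Thus all $d$ singular values of $ST$ are at least $1$, and $L(ST)=\log\det(ST)$. By Lemma 1,

$$L(UV^T)=L\big(C(ST)D^T\big)\le L(ST)=\log\det S+\log\det T=L(U)+L(V). \tag{11}$$

∎

### Proof of Theorem 1

For $q,\sigma>0$,

$$\int_0^\infty\log^+\!\big(s^{-1/q}\sigma\big)\,ds=\frac1q\int_0^{\sigma^q}\log\frac{\sigma^q}{s}\,ds=\frac{\sigma^q}{q}.$$

Summing over the nonzero singular values of $A$ gives (7).

Let $X=UV^T$. Applying Lemma 2 to (8), we get for every $s>0$

$$L\big(s^{-1/p}X\big)\le L\big(s^{-1/p_1}U\big)+L\big(s^{-1/p_2}V\big). \tag{12}$$

Integrating over $s$ and using (7) yields

$$\frac1p\|X\|_{S_p}^p\le\frac1{p_1}\|U\|_{S_{p_1}}^{p_1}+\frac1{p_2}\|V\|_{S_{p_2}}^{p_2}.$$

For attainment we use the usual factors. Take a compact SVD $X=U_X\Sigma V_X^T$ with $\Sigma\in\mathbb R^{r\times r}$. Let $U$ and $V$ be $U_X\Sigma^{p/p_1}$ and $V_X\Sigma^{p/p_2}$, each padded with $d-r$ zero columns. Then $UV^T=X$ and $\|U\|_{S_{p_1}}^{p_1}=\|V\|_{S_{p_2}}^{p_2}=\|X\|_{S_p}^p$, so equality holds. ∎

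### Proof of Corollary 1

Since $L(A^T)=L(A)$, repeated use of Lemma 2 on $s^{-1/p}X=\prod_i(s^{-1/p_i}X_i)$ gives

$$L(s^{-1/p}X)\le\sum_iL(s^{-1/p_i}X_i).$$

Integration by (7) gives the lower bound in (9).

For attainment, let $E_0=U_X$ and $E_I=V_X$. For $0<i<I$, choose any $E_i\in\mathbb R^{d_i\times r}$ with orthonormal columns. The matrices $X_i=E_{i-1}\Sigma^{p/p_i}E_i^T$ have product $X$, and each satisfies $\|X_i\|_{S_{p_i}}^{p_i}=\|X\|_{S_p}^p$. ∎

### Proof of Proposition 2

Put $G=(U^TU)^{p_1/2}$ and $H=(V^TV)^{p_2/2}$.

Suppose $G=H$. The nonzero eigenvalues of $X^TX=VU^TUV^T$ are those of $(U^TU)(V^TV)=H^{2/p}$. Hence $\|X\|_{S_p}^p$, $\|U\|_{S_{p_1}}^{p_1}$, and $\|V\|_{S_{p_2}}^{p_2}$ all equal $\operatorname{tr}H$, and the pair is optimal.

Conversely, suppose the pair is optimal. The two sides of (12) are continuous in $s$ and have the same finite integral, so they agree for every $s>0$. Fix $s$ such that none of $A=s^{-1/p_1}U$, $B=s^{-1/p_2}V$, and $AB^T$ has the singular value $1$. This excludes only finitely many $s$.

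Let $N(\cdot)$ count the singular values greater than $1$. By Lemma 2, for all $t$ near $0$,

$$0\le L(e^tA)+L(B)-L(e^tAB^T)=t\,\big(N(A)-N(AB^T)\big).$$

Since $t$ can have either sign, $N(A)=N(AB^T)$. By symmetry, $N(B)$ has the same value, which we call $k$.

Build $S$ and $T$ from $A$ and $B$ as in the proof of Lemma 2. We have $\sigma_j(ST)\ge\max\{\sigma_j(AB^T),1\}$ for $j\le d$, and equality in (11) forces equality for each such $j$. So there is a subspace $F$ of dimension $d-k$ on which $\|STx\|_2=\|x\|_2$.

For $x\in F$, the chain $\|STx\|_2\ge\|Tx\|_2\ge\|x\|_2$ consists of equalities. As $S$ and $T$ are symmetric with eigenvalues at least $1$, this gives $Tx=x$ and then $Sx=x$. The fixed spaces of $S$ and $T$ each have dimension $d-k$, so both equal $F$.

These fixed spaces are spanned by the eigenvectors of $G$ and of $H$, respectively, with eigenvalue at most $s$. They coincide for all but finitely many $s>0$. Hence the positive semidefinite matrices $G$ and $H$ have the same spectral decomposition, which is (10). ∎
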